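# ON THE ROBUST UNDECIDABILITY OF CONVERGENCE FOR FINITE–MEMORY STEERING SCHEMES IN DIMENSION FIVE AND ABOVE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider stochastic approximations in which a running average in $\mathbb R^d$ is steered towards a target by switching among finitely many square–integrable input distributions. The switching rule has finite memory and observes the signs of finitely many linear forms. Let $d\ge5$, and fix *any* distributions whose means contain the target in the interior of their convex hull. We show that no algorithm separates the rules that converge to the target with probability at least $0.99$ from those that do so with probability at most $0.01$. The reduction from the halting problem uses the same rules for all distributions with nearby means and a common variance bound. Undecidability therefore cannot be removed by discarding exceptional models. The proof constructs a piecewise linear system which simulates itself, and in doing so cancels the unknown errors in its own matrices.

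## 1. INTRODUCTION

In [17] Ma and Makowski studied a scheme which steers a running average by switching between two input distributions at a threshold. Its limiting ODE is discontinuous, yet a linear change of variables reduces a.s. convergence to two inequalities between means, and also produces a test function of the kind required by Blum [5]. One would like a comparable procedure in higher dimensions. The theory developed since replaces the ODE by a differential inclusion [4,6], but leaves the asymptotic behavior of that inclusion to be determined.

Such questions can be undecidable. This is known for reachability with piecewise constant derivatives [2], for constrained random walks [12], for the Skorokhod problem with a given initial state [13], and more recently for the stability of polynomial vector fields [16] and the stationarity of Hawkes processes [3]. In these reductions the coefficients are chosen exactly. Moore [19] conjectured that universal computation in finite dimensions is neither stable nor generic, and Asarin and Bouajjani [1] showed that robustness to arbitrary small disturbances makes reachability decidable. The robust simulations of [14] tolerate bounded absolute errors on an unbounded space, not errors proportional to the state. Since the input distributions of a steering problem are not the designer's to choose, one could still hope to decide convergence for typical distributions.

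We show that this hope fails for rules with finite memory in dimension $d\ge5$. Convergence, in the sense of the probability gap above, is undecidable for *every* square–integrable model whose means surround the target, and a single reduction serves a whole neighborhood of means (Theorem 6.2). To our knowledge, undecidability under arbitrary small constant perturbations of the drifts was not known for such schemes, even without noise. The memory of the rule is assumed exact, and we make no claim about memoryless rules.

The main difficulty lies in the unknown means. They make every operation wrong by a fixed fraction of the state, which seems to leave room for finitely many bits only. These errors are systematic, however, and suitable sequences of operations cancel them. This idea comes from concatenated error suppression in quantum control [15] and from the inverse–free Solovay–Kitaev algorithm [7], where a perfect external computer generates the sequences. Here the sequences have unbounded length, so their bookkeeping must reside in the very coordinates they protect. We resolve this circularity by self–simulation, an idea due to Gács [11] (see also [9]), and we compute the errors with the free differential calculus of Fox [10].

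Section 2 introduces the scheme. Section 3 builds a self–simulating machine, and Section 4 makes it cancel its errors. Section 5 derives a change of variables which turns the perturbed machine into an exact one. The main result is proved in Section 6, and Section 7 discusses the ODE limit.

Regarding notation, $C$ and $O(\cdot)$ refer to constants that do not depend on time, on the input of the machine, or on the perturbation.

## 2. THE STEERING SCHEME

Fix a target $V\in\mathbb R^d$ and distributions $F_1,\dots,F_K$ on $\mathbb R^d$. Given inputs $\nu(k)$ adapted to a filtration $\{\mathcal H_k\}$, set $U(0)=V$ and

$$U(k+1)=U(k)+\frac1{k+1}\,[\nu(k+1)-U(k)],\qquad k=0,1,\dots\tag{2.1}$$

Thus $S(k):=k(U(k)-V)$ is the sum of the first $k$ vectors $\nu(i)-V$.

A *steering rule* is a deterministic finite automaton together with finitely many rational linear forms on $\mathbb R^d$. At time $k$ the automaton reads the signs of these forms at $U(k)-V$, updates its state, and outputs an action $\kappa(k)\in\{1,\dots,K\}$. We impose the following conditions.

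**(H1)** Given $\mathcal H_k$, the input $\nu(k+1)$ has distribution $F_{\kappa(k)}$.

**(H2)** Each $F_j$ is square–integrable. Its mean is denoted $m_j$, and its *variance* is $\int|y-m_j|^2dF_j(y)$.

**(H3)** The target $V$ lies in the interior of the convex hull of $m_1,\dots,m_K$.

The steered coordinate in [17] is the case $d=1$, $K=2$, without memory, and (H3) is then the hypothesis of that paper. If $V$ lies outside the convex hull, the law of large numbers shows that no rule converges to $V$. Under (H3) some rules do, by a classical argument going back to Blackwell.

**Lemma 2.1.** *Under* (H3) *there is a memoryless rule which, applied from any finite stopping time onward, gives $\lim_kU(k)=V$ a.s. for all square–integrable distributions with means close enough to $m_1,\dots,m_K$.*

**Proof.** Take rational vectors $\tilde m_j$ close to $m_j-V$, and use an action minimizing $\langle\tilde m_j,S(k)\rangle$. By (H3), the true drift has nonpositive inner product with $S(k)$. Hence $\mathbf E[|S(k+1)|^2\mid\mathcal H_k]\le|S(k)|^2+c$, where $c$ bounds the second moments of the increments. Conditionally on the starting time and state, $|S(k)|^2/k^2+c\sum_{i>k}i^{-2}$ is therefore a nonnegative supermartingale whose mean tends to zero. ∎

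## 3. A MACHINE THAT SIMULATES ITSELF

### The alphabet

The stack symbols will be $2\times2$ matrices, acting on the projective line as Möbius maps. On the space of $2\times2$ matrices define the operators

$$[g]Y=g^{-1}Yg,\qquad eY=\tfrac12(\operatorname{tr}Y)I .$$

Note that $[g]e=e[g]=e$.

**Lemma 3.1.** *There is a set $\Sigma$ of $90$ invertible matrices with positive rational entries, containing disjoint sets $\Sigma_1,\Sigma_2$ and five further symbols $\mathtt0,\mathtt1,\#,\bullet,\downarrow$, with the following properties. Call a symbol* ordinary *unless it is $\#$, $\bullet$ or $\downarrow$.*

1. *The intervals $s([0,\infty])$, $s\in\Sigma$, are pairwise disjoint.*
2. *$\sum_{s\in\Sigma_j}[s]=28e-1$ for $j=1,2$.*
3. *The ring $\mathcal R$ generated by $1$ and the $[s]$ with $s$ ordinary contains $e$, and contains $[s]^{\pm1}$ for every $s\in\Sigma$.*

**Proof.** The involutions $-x$, $1/x$ and $-1/x$ satisfy $\sum[g]=4e-1$. They map $[2,3]$ onto three disjoint intervals in its complement. Let $J_0,\dots,J_3$ be the intervals $(2,3),(4,5),(6,7),(8,9)$. By rational conjugation we obtain, for each $i$, a set $G_i$ of three involutions with the same sum, which map the complement of $J_i$ onto disjoint closed subintervals of $J_i$.

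Let $h(x)=14x$, and let $h'$ be the map that multiplies $(x-1)/(x+1)$ by $14$. Take as symbols the products

$$s=g'fg,\qquad g\in G_0,\quad f\in G_1\cup G_2\cup\{h^{\pm1},h'^{\pm1}\},\quad g'\in G_3 .$$

The ten sets $f(J_0)$ are disjoint from each other and from $J_3$. Hence the symbols map the complement of $J_0$ onto disjoint closed subintervals of its interior. Conjugating this complement to $[0,\infty]$ gives property 1 and representatives with positive entries.

Let $\Sigma_j$ consist of the symbols with $f\in G_j$, and choose the five named symbols among those with $f=h^{-1}$. Summing $[s]$ over $g$ and $g'$ gives

$$(4e-1)[f](4e-1)=[f]+8e .$$

This proves property 2. It also shows that $\mathcal R$ contains $28e$, as well as $[f]+8e$ for $f\ne h^{-1}$.

Put $p(x)=(x-14)(14x-1)$. The operators $p([h]+8e)$ and $p([h']+8e)$ multiply scalar matrices by $p(9)=-625$. The second maps all traceless matrices to multiples of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, which the first annihilates. Their product is thus $625^2e$. Since $625$ and $28$ are coprime, $e\in\mathcal R$.

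Summing $[s]$ over $f\in G_1$ and $g'$ gives $[g]+8e$. So $[g]\in\mathcal R$, and likewise $[g']\in\mathcal R$. The ordinary symbol $\mathtt0$ now yields $[h^{-1}]\in\mathcal R$. The set of factors is projectively closed under inversion, and property 3 follows. ∎

### The machine

The machine has two stacks, which are words over $\Sigma$ with the top at the right, and four *modes* $I_1,I_2,Q_1,Q_2$. The *cell* of a stack is the part following the last occurrence of $\#\#$.

In modes $I_i$ and $Q_i$ the machine reads the cell of stack $i$ and looks it up in a finite *table* (one for each stack), which returns an instruction. In mode $I_i$ we say that stack $i$ is *in control*, and the instruction is executed. The instructions are:

- $\mathrm{push}_s$: push $s$ on stack $i$;
- $\mathrm{rep}_{s,r,t}$, where $t\ne s$ and $r\ne\#$: replace the suffix $sr$ of stack $i$ by $t$;
- $\mathrm{put}_s$: push $\bullet$ on stack $i$ and push $s$ on the other stack;
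- $\mathrm{take}_s$: push $\bullet$ on stack $i$ and pop $s$ from the other stack;
- $\mathrm{pass}$: push $\bullet$ on stack $i$ and go to mode $I_{3-i}$;
- $\mathrm{ask}$: go to mode $Q_{3-i}$.

In mode $Q_i$ the instruction $b$ is reported instead of executed. A word $\mathrm{code}(b)$ is pushed on stack $3-i$, and the mode becomes $I_{3-i}$. We call this step $\mathrm{ans}_b$. The codes are distinct words of equal length over $\{\mathtt0,\mathtt1\}$.

Each pair (mode, instruction) is an *edge* of a finite directed graph on the four modes. Errors will be attached to edges. The graph does not depend on the table, so enlarging the table creates no new sources of error.

A *name* is a word over $\{\mathtt0,\mathtt1\}$ of a fixed, sufficiently large length, and each name serves one purpose only. Finitely many *reserved* table entries, on cells beginning with names of their own, will be specified in the proof of Lemma 4.2.

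### Subroutines

A *subroutine* is a path of edges from $I_1$ to $I_1$ with the following properties.

- It pops only symbols that it has pushed, and its net effect is to push $\bullet$ on stack 1.
- Each of its steps is of one of two kinds. In the first kind, the cell read, including its $\#\#$, was written by the path, and the edge agrees with a reserved entry. In the second kind, the mode is $I_1$ and the word added so far to stack 1, called the *offset*, contains no $\#\#$.
- The offsets at steps of the second kind are distinct, and the nonempty ones begin with an ordinary symbol.

The single edge $\mathrm{push}_\bullet$ is a subroutine. A *slot* is an occurrence of $\mathrm{push}_\bullet$ in mode $I_1$, at a cell $u$, such that no cell in use begins with $u$ followed by an ordinary symbol. A slot can be filled with any subroutine, by assigning the required instruction to $uu'$ for each offset $u'$. The same definition, with offsets in place of cells, applies inside a subroutine. Filling the slots of a subroutine gives another subroutine.

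### Self–simulation

Choose a name $z_\tau$ for each mode $\tau$. Let $X$ be a configuration in mode $\tau\in\{I_i,Q_i\}$. Its *encoding* $c(X)$ is obtained by pushing $\#\#z_\tau\bullet$ on stack $3-i$ and changing the mode to $I_{3-i}$.

We use the following routine. It starts with stack $j$ in control, at a cell $z\bullet$ where $z$ is a name; write $i=3-j$. For each possible answer $b$ we prescribe a mode $\tau'$ and a finite sequence of pops and pushes for each stack.

1. Execute $\mathrm{ask}$ and $\mathrm{ans}_b$.
2. Perform the prescribed operations on stack $i$. Put $\#\#z_{\tau'}\mathtt0z'$ on it, with $z'$ a new name, and pass.
3. Take the starting cell off stack $j$, with its $\#\#$ and everything added to it. Perform the prescribed operations on stack $j$.
4. If the encoding of mode $\tau'$ uses stack $j$, put $\#\#z_{\tau'}\mathtt0z''$ on stack $j$, with $z''$ a new name. Then pass, and take the cell of stack $i$ off, with its $\#\#$.
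5. The cell in control now has the form $z_{\tau'}\mathtt0u$. Push $\downarrow$, erase $u$ with the instructions $\mathrm{rep}_{s,\downarrow,\downarrow}$, and finish with $\mathrm{rep}_{\mathtt0,\downarrow,\bullet}$.

The routine removes its starting cell, performs the prescribed operations, and ends in the encoding of the resulting configuration in mode $\tau'$.

Finitely many such routines fit in one table. The cells read after step 1 and before $\downarrow$ appears begin with $z{\bullet}\,\mathrm{code}(b)$ or contain a new name, and are otherwise distinguished by their number of trailing $\bullet$'s. At a cell ending in $\downarrow$, the required instruction depends on that cell alone. We also insert one $\mathrm{push}_\bullet$ in step 2 or 3, while stack 1 is in control. It is a slot.

First, attach routines to the cells $z_\tau\bullet$. The pair $(\tau,b)$ is an edge $a$, and we prescribe the stack operations and final mode of $a$. Let $\sigma(a)$ be the resulting path, with its slot filled by a subroutine to be chosen in Section 4. Extend $\sigma$ to paths by concatenation. By construction,

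$$\text{if the machine runs from }X\text{ to }X'\text{ along }w,\text{ it runs from }c(X)\text{ to }c(X')\text{ along }\sigma(w).\tag{3.1}$$

Next, fix a two–counter machine $\mathcal U$ for which halting from the counter values $(N,0)$ is undecidable [18]. Represent each counter on its stack by cells "one" above a cell "zero", and give these two cells different table entries. A *program configuration* carries, on top of one stack, a cell $z\bullet$ naming the program state, and that stack is in control.

The routine attached to this cell tests the other stack, updates the counters, and pushes the next program cell on whichever stack is convenient. It ends in the *encoding* of the next program configuration. The cell of the halting state stops the machine whenever it is read.

The input is supplied by one special cell, whose entry is that of "one" at its first $N$ readings and that of "zero" afterwards. The program begins by repeatedly writing, testing and removing this cell, and so loads $N$ into a counter. A path $w$ and its simulation $\sigma(w)$ read this cell equally often, so (3.1) remains valid. Nothing else depends on $N$.

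**Lemma 3.2.** *Let $X_0,X_1,\dots$ be the successive program configurations on input $N$, and let $\omega_j$ be the sequence of edges in the run from $X_j$. Unless $X_j$ is the halting configuration,*

$$\omega_j=u_j\,\sigma(\omega_{j+1}),\tag{3.2}$$

*followed by one $\mathrm{ask}$ if $\omega_{j+1}$ is finite. The nonempty paths $u_j$ belong to a fixed finite set. The run from $X_0$ stops if and only if $\mathcal U$ halts on $N$.*

**Proof.** A routine $u_j$ leads from $X_j$ to $c(X_{j+1})$, and (3.1) applies from there. If $X$ reads the halting cell, then $c(X)$ reads it after one $\mathrm{ask}$. The last claim follows by induction. ∎

## 4. CANCELLATION OF THE ERRORS

Let $\Gamma$ be the product of two free groups on $\Sigma$. The pushes and pops of an edge $a$ define its *label* $\varphi(a)\in\Gamma$. On $\mathbb R^4=\mathbb R^2\otimes\mathbb R^2$, represent a push of $s$ by $s\otimes I$ or $I\otimes s$, according to the stack, and a pop by the inverse matrix. This assigns to each edge an *ideal matrix* $A^0_a$, of positive determinant.

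For a tuple $A=(A_a)$ and a path $w=a_1\cdots a_n$, put $A(w)=A_{a_n}\cdots A_{a_1}$. We also allow *formal paths*, which may traverse edges backwards and then use the inverse matrices.

Let $\mathfrak g$ be the space of traceless $4\times4$ matrices. Up to positive scalars, every tuple near $A^0$ has the form $A_a=A_a^0\exp E_a$ with $E_a\in\mathfrak g$, and we use $E=(E_a)$ as coordinates. Define the first–order error $\partial w$ by

$$A(w)=A^0(w)\big(I+\partial w(E)+O(|E|^2)\big).$$

It belongs to the space $\mathcal L$ of $\mathfrak g$–valued linear functions of $E$, and

$$\partial(vw)=\partial v+[v]\,\partial w,\qquad\text{where }[v]Y=A^0(v)^{-1}YA^0(v).\tag{4.1}$$

The operator $[v]$ depends only on the label of $v$.

Let $\Lambda$ be the ring of operators on $\mathfrak g$ generated by $[s]^{\pm1}\otimes1$ and $1\otimes[s]^{\pm1}$, $s\in\Sigma$. By Lemma 3.1 it contains $e_1=e\otimes1$ and $e_2=1\otimes e$. Note that $e_1e_2=0$ on $\mathfrak g$.

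The *error* of a subroutine $w$ is $\partial w-\partial\,\mathrm{push}_\bullet$. Let $\mathcal G\subset\mathcal L$ be the set of all such errors; it contains $0$. By (4.1), if a slot is reached along a path $v$, then filling it with a subroutine of error $\eta$ adds $[v]\eta$ to the total.

**Lemma 4.1.** *$\mathcal G$ is a $\Lambda$–module.*

**Proof.** For $t\in\Sigma_1$ put $p_{1,t}=\mathtt0t\bullet$ and $p_{2,t}=\mathtt1t\bullet$. We build a subroutine with two families of slots. Family $j$ has

- a slot at each offset $s\in\Sigma_j$, with nothing added to stack 2;
- for each $t\in\Sigma_1$, slots at the offsets $p_{j,t}\mathtt0$ and $p_{j,t}s\mathtt0$, $s\in\Sigma_1$, with $t$ added to stack 2.

These offsets are the leaves of a tree of words, which we traverse depth first. We descend by pushes, except that the $\bullet$ of $p_{j,t}$ is produced by $\mathrm{put}_t$. At each leaf we execute $\mathrm{push}_\bullet$, followed by $\mathrm{take}_t$ if it is the last leaf below $p_{j,t}$. We then push $\downarrow$ and retreat by $\mathrm{rep}_{s,\downarrow,\downarrow}$ until a new sibling $s'$ can be entered by $\mathrm{rep}_{s,\downarrow,s'}$. The last retreat ends with $\mathrm{rep}_{s,\downarrow,\bullet}$.

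A node $u$ is read only when it is entered, and $u{\downarrow}$ only when it is left for good. So this is a subroutine with the stated slots.

By Lemma 3.1, the operators $[v]$ at the slots of either family add up to

$$(28e_1-1)+28e_1(28e_2-1)=-1 .$$

Let $\eta_0$ be the error of this subroutine. Filling the two families with subroutines of errors $\eta$ and $\eta'$ gives the error $T(\eta,\eta')=\eta_0-\eta-\eta'$. Since

$$T(\eta,T(0,0))=-\eta,\qquad T(T(\eta,\eta'),0)=\eta+\eta',$$

the set $\mathcal G$ is an additive group.

For an ordinary symbol $s$, consider the subroutine made of $\mathrm{push}_s$, a slot and a retreat. Subtracting its unfilled version from a filled one shows that $([s]\otimes1)\mathcal G\subset\mathcal G$. By Lemma 3.1 the same holds for $[s]^{\pm1}\otimes1$ with any $s\in\Sigma$. The subroutine made of $\mathrm{push}_{\mathtt0}$, $\mathrm{put}_s$, a slot, $\mathrm{take}_s$ and a retreat then gives invariance under $1\otimes[s]$. Lemma 3.1 again supplies the inverses. ∎

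**Lemma 4.2.** *If two formal paths $v,w$ have the same endpoints and the same label, then $\partial v-\partial w\in\mathcal G$.*

**Proof.** Consider the group of formal loops at $I_1$. By Lemma 4.1 and (4.1), the loops $w$ with trivial label and $\partial w\in\mathcal G$ form a normal subgroup. Let $\Pi$ be the quotient. Every subroutine equals $\mathrm{push}_\bullet$ in $\Pi$, and we must show that $\varphi:\Pi\to\Gamma$ is injective.

Each test path below is completed to a subroutine as follows. Precede it by $\mathrm{push}_{\mathtt0}$. After it, push an unused ordinary symbol and take off whatever was added to stack 2. Then retreat, with a second unused ordinary symbol in the role of $\downarrow$. Two test paths with the same net effect admit the same completion, so they are equal in $\Pi$.

For the loop edges at $I_1$ this gives

$$\mathrm{push}_s\,\mathrm{push}_r\,\mathrm{rep}_{s,r,t}=\mathrm{push}_t,\qquad \mathrm{put}_t\,\mathrm{take}_t=\mathrm{push}_\bullet\,\mathrm{push}_\bullet,\tag{4.2}$$

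$$\mathrm{put}_t\,\mathrm{push}_\bullet=\mathrm{push}_\bullet\,\mathrm{put}_t,\qquad \mathrm{put}_t\,\mathrm{push}_s\,\mathrm{push}_\bullet=\mathrm{push}_\bullet\,\mathrm{push}_s\,\mathrm{put}_t.\tag{4.3}$$

In the first relation, the restrictions $t\ne s$ and $r\ne\#$ keep the offsets distinct and free of $\#\#$.

By (4.3), each $\mathrm{push}_\bullet^{-1}\mathrm{put}_t$ commutes with each $\mathrm{push}_s$. These elements therefore define a homomorphism $\theta:\Gamma\to\Pi$ with $\varphi\circ\theta=\mathrm{id}$. By (4.2), its image contains every loop edge at $I_1$. It remains to show that $\theta$ is onto.

The $\mathrm{pass}$ edge leaving $I_1$ and the two $\mathrm{ask}$ edges form a spanning tree. It suffices to place each remaining edge in a test path that contains it exactly once, and whose other edges belong to the tree or have already been treated. Each such path starts by putting a cell with a new name on stack 2, and continues as follows.

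- For the $\mathrm{pass}$ leaving $I_2$: pass twice.
- For a loop edge at $I_2$: pass, execute the edge, and pass back. For $\mathrm{rep}_{s,r,t}$ let the new cell end in $sr$. Treat $\mathrm{take}_s$ last, preceding it by $\mathrm{put}_s$.
- For $\mathrm{ans}_b$ at $Q_2$: give the new cell the entry $b$, and ask.
- For $\mathrm{ans}_b$ at $Q_1$: pass, put a new cell with entry $b$ on stack 1, ask, take that cell off, and pass back.

The new cells read in these tests are all distinct. The instructions they require are the reserved entries announced in Section 3. ∎

Not every perturbation needs correcting. Choose traceless $2\times2$ matrices $Y^i_s$, and a matrix $H_\tau\in\mathfrak g$ for each mode. For $\gamma\in\Gamma$, define $W(\gamma)$ like the ideal matrix, but with $s\exp Y^i_s$ in place of $s$ on stack $i$. We call the tuple

$$A_a=\exp(H_{\tau'})\,W(\varphi(a))\,\exp(-H_\tau),\qquad a:\tau\to\tau',\tag{4.4}$$

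*exact*. It represents two perfect stacks, with slightly different symbols and coordinates. The derivative of (4.4) at $Y=0$, $H=0$ has as its image the space $\mathcal T$ of tuples

$$E_a=\zeta(\varphi(a))+[a]H_{\tau'}-H_\tau .\tag{4.5}$$

Here $\zeta$ obeys the product rule (4.1) on $\Gamma$, and equals $Y_s^1\otimes I$ and $I\otimes Y_s^2$ on the generators.

For each mode $\tau$, choose a formal path $c_\tau$ from $\tau$ to the mode of its encoding, whose label is the push performed by that encoding. For $a:\tau\to\tau'$, the formal path $\hat\sigma(a)=c_\tau\,\sigma(a)\,c_{\tau'}^{-1}$ has the same endpoints and label as $a$. Hence the smooth map

$$\Phi(A)_a=A(\hat\sigma(a))\tag{4.6}$$

fixes every exact tuple. The tuple $\Phi(A)$ consists of the matrices experienced by the simulated machine.

**Proposition 4.3.** *The slots of the paths $\sigma(a)$ can be filled so that the following holds. If $|E|\le\varepsilon$ with $\varepsilon$ small, there is an exact tuple $A^*$, with parameters $Y,H=O(\varepsilon)$, such that*

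$$\|\Phi^j(A)-A^*\|\le(C\varepsilon)^{j+1},\qquad j=0,1,\dots\tag{4.7}$$

**Proof.** We first arrange that the derivative $D\Phi$ at $A^0$ takes its values in $\mathcal T$.

Work in $\mathcal L/\mathcal G$, and put $\xi(\gamma)=\partial\theta(\gamma)$. If $\gamma$ and $\gamma'$ lie in the first and second factors of $\Gamma$, they commute, and (4.1) gives

$$(1-[\gamma'])\,\xi(\gamma)=(1-[\gamma])\,\xi(\gamma').\tag{4.8}$$

By Lemma 3.1, $e=\sum n_k[\alpha_k]$ for some integers $n_k$ and words $\alpha_k$. Evaluation at the identity matrix shows that $\sum n_k=1$. Let $B_i=\sum n_k\xi(\alpha_k)$, with the words placed on stack $i$. Taking these combinations in (4.8), we find

$$(1-e_2)\xi(\gamma)=(1-[\gamma])B_2,\qquad(1-e_1)\xi(\gamma')=(1-[\gamma'])B_1,\qquad(1-e_2)B_1=(1-e_1)B_2 .$$

We may therefore set $B=B_2+e_2B_1=B_1+e_1B_2$. Then $\xi(\gamma)-(1-[\gamma])B$ lies in the range of $e_2$, and $\xi(\gamma')-(1-[\gamma'])B$ lies in the range of $e_1$.

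On $\mathfrak g$, these ranges consist of the matrices $Y\otimes I$ and $I\otimes Y$, respectively, with $Y$ traceless. Lift $B$ to $\mathcal L$, and lift these differences, for the generators of $\Gamma$, to $e_2\mathcal L$ and $e_1\mathcal L$. We obtain linear functions $Y^i_s$ of $E$ such that

$$\xi(\gamma)\equiv\zeta(\gamma)+(1-[\gamma])B\pmod{\mathcal G}$$

on the generators. The product rule extends this to all of $\Gamma$.

Choose formal paths $g_\tau$ from $I_1$ to $\tau$ with trivial label, and set $H_\tau=\partial g_\tau-B$. Apply Lemma 4.2 to $\hat\sigma(a)$ and $g_\tau^{-1}\theta(\varphi(a))g_{\tau'}$. It shows that $\partial\hat\sigma(a)$ differs from the right side of (4.5) by an element of $\mathcal G$. By Lemma 4.1, a subroutine in the slot of $\sigma(a)$ cancels this difference. Doing so for every edge makes $D\Phi$ take its values in $\mathcal T$.

Since exact tuples are fixed, $D\Phi$ is the identity on $\mathcal T$, and so it is a projection onto $\mathcal T$. Restrict the parameters in (4.4) to a subspace that (4.5) maps isomorphically onto $\mathcal T$. This gives a local manifold $\mathcal M$ of fixed points, tangent to $\mathcal T$.

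Every small $E$ can be written uniquely and smoothly as $p+q$, with $p\in\mathcal M$ and $q\in\ker D\Phi$. Then $\Phi(p+q)=p+O(|E|\,|q|)$. The components $p',q'$ of the image thus satisfy

$$|p'-p|+|q'|\le C|E|\,|q| .$$

By induction the iterates remain $O(\varepsilon)$, and $|q|$ shrinks by a factor $O(\varepsilon)$ at each step. The components $p$ converge, and (4.7) follows. ∎

The table is now fixed.

## 5. A CHANGE OF VARIABLES

Let $L$ exceed by two the length of the longest cell in the table. Place $L$ idle symbols at the bottom of each stack of $X_0$; they are never popped.

By Lemma 3.1, the words $s_1\cdots s_L$ correspond to pairwise disjoint compact intervals $s_L\cdots s_1([0,\infty])$ in $(0,\infty)$. Separate these by rational cut points. We *decode* $x\in\mathbb R^2\otimes\mathbb R^2$ by locating the ratios

$$\frac{x_{11}+x_{12}}{x_{21}+x_{22}},\qquad\frac{x_{11}+x_{21}}{x_{12}+x_{22}}$$

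among the cut points. This yields two words of length $L$, and uses only the signs of finitely many rational linear forms. The machine can now be run on a vector, with the decoded words serving as the tops of its stacks.

**Theorem 5.1.** *There are $x^0\in\mathbb R^4$ and $\varepsilon>0$, independent of $N$, with the following property. Let $\|A_a-A_a^0\|\le\varepsilon$ for every edge $a$. Let $x_0,x_1,\dots$ be a finite or infinite sequence with*

$$|x_0-x^0|\le\varepsilon,\qquad|x_{t+1}-A_{a_t}x_t|\le\varepsilon\,2^{-t/3}|x_t|,\tag{5.1}$$

*where $a_t$ is the edge selected by decoding $x_t$, starting in the mode of $X_0$. Then every $x_t$ has positive entries and decodes to the tops of the stacks at step $t$ of the run from $X_0$.*

**Proof.** Positive scalars do not affect decoding, so we may normalize $A$ as in Section 4. Write $A^{(j)}=\Phi^j(A)$, and let $w$ be the prefix of length $t$ of the true run $\omega_0$. We claim that

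$$A(w)=G_t\,A^*(w)\,Z,\qquad G_t=I+O(\varepsilon),\quad Z=I+O(\varepsilon),\tag{5.2}$$

with $Z$ independent of $t$.

By (3.2) there are prefixes $w_j$ of $\omega_j$, for $0\le j\le J$, such that $w_0=w$, the path $w_J$ is a prefix of $u_J$ (empty if $X_J$ is halting), and

$$w_j=u_j\,\sigma(w_{j+1})\,v_j=(u_jc_\tau^{-1})\,\hat\sigma(w_{j+1})\,(c_{\tau'}v_j),\qquad j<J.$$

Here $v_j$ is a prefix of some $\sigma(a)$, and $\tau,\tau'$ are the endpoints of $w_{j+1}$. As $\sigma$ at least doubles lengths, $t\ge2^J-1$. By (4.6),

$$A(w)=P_0\cdots P_J\,R_{J-1}\cdots R_0,$$

where $P_J=A^{(J)}(w_J)$, and for $j<J$ we have $P_j=A^{(j)}(c_{\tau'}v_j)$ and $R_j=A^{(j)}(u_jc_\tau^{-1})$. The matrices $R_j$ do not depend on $t$.

All these formal paths have bounded length. So the factors and their inverses are bounded, and by (4.7) those of index $j$ differ from their counterparts for $A^*$ by $O((C\varepsilon)^{j+1})$.

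Move the discrepancy of $P_j$ to the far left, and that of $R_j$ to the far right. Each is conjugated by at most $j+1$ bounded factors, so it keeps a bound of the same form with a larger $C$. For small $\varepsilon$ these bounds sum to $O(\varepsilon)$. This gives (5.2) with a right factor $Z_J$ depending only on $J$, and $Z_{J+1}-Z_J=O((C\varepsilon)^{J+1})$.

Let $Z$ be the limit of the $Z_J$, or the last of them if the run is finite. Moving $Z_JZ^{-1}$ to the left through the $2J+1$ factors again only enlarges $C$. This proves (5.2). The factorization also shows that

$$\|A(w)\|\,\|A(w)^{-1}\|\le C^{J+1}\le C(t+1)^C .\tag{5.3}$$

Let $\mathbf 1=(1,1)\otimes(1,1)$, and let $x^0$ be its image under the ideal matrix of the initial stack contents. Suppose that decoding is correct before step $t$, and put $y_t=A(w)^{-1}x_t$. By (5.1) and (5.3),

$$|y_{i+1}-y_i|\le C\varepsilon\,(i+1)^C2^{-i/3}|y_i|,\qquad i<t.$$

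The coefficients are summable, so $y_t=x^0+O(\varepsilon)$.

Let $W_t$ be the matrix $W$ of (4.4) for $A^*$, evaluated at the stack contents at step $t$. Then $W(\varphi(w))=W_tW_0^{-1}$, and (5.2) yields

$$x_t=(I+O(\varepsilon))\,W_t\,(\mathbf 1+O(\varepsilon)).$$

The matrix $W_t$ has positive entries, so it does not increase componentwise relative errors. Hence $x_t=W_t\mathbf 1+O(\varepsilon|W_t\mathbf 1|)$.

Finally, $W_t\mathbf 1$ is a tensor product of two positive vectors. Their coordinate ratios lie within $O(\varepsilon)$ of the intervals of the top $L$ symbols of the two stacks. For small $\varepsilon$ the vector $x_t$ is therefore positive and decodes correctly, which completes the induction. ∎

## 6. THE CONVERGENCE PROBLEM

It remains to carry out the matrices by steering. Write points of $\mathbb R^5$ as $(x,h)$ with $x\in\mathbb R^4$. A *move* consists of a direction $v$ and a linear form $\ell$ with $\ell(v)>0$. It applies to points $y$ with $\ell(y)<0$, and carries them along $v$ to the hyperplane $\ell=0$:

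$$y\longmapsto y-\frac{\ell(y)}{\ell(v)}\,v .\tag{6.1}$$

This map remains exactly linear when $v$ is perturbed.

**Lemma 6.1.** *For every $4\times4$ matrix $M$ of positive determinant there is a finite sequence of moves, ending on $h=0$, which takes $(x,0)$ to $(Mx,0)$ for all nonzero $x\ge0$. The resulting broken line avoids the origin.*

**Proof.** Let $\psi$ be a linear form with $\psi(x)>0$, and let $b\in\mathbb R^4$. Move along $(0,1)$ until $h=\psi(x)$, and then along $(b,-1)$ until $h=0$. This realizes $x\mapsto x+\psi(x)b$. Call $M$ *attainable* if it is a product of invertible maps of this kind, each $\psi$ being strictly positive on the current image of the nonzero vectors $x\ge0$. The identity is attainable.

Given an invertible $M_0$, choose a basis $\psi_1,\dots,\psi_4$ of forms that are strictly positive on the image of those vectors under $M_0$. The map $(b_1,\dots,b_4)\mapsto\prod_i(I+b_i\psi_i)$ has an invertible derivative at $0$. Hence, for $M$ and $M'$ near $M_0$, the matrix $M'M^{-1}$ is such a product with small $b_i$, and the positivity conditions persist.

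Attainability is thus locally constant. The matrices of positive determinant form a connected set, so all of them are attainable. ∎

We can now prove the main result.

**Theorem 6.2.** *Let $d\ge5$, and let $V,m_1,\dots,m_K$ satisfy* (H3). *There exist $\rho>0$ and an algorithm which, from integers $N\ge0$, $\beta\ge1$ and a rational $\delta>0$, produces a steering rule with the following property. For all distributions $F_1,\dots,F_K$ with means within $\rho$ of $m_1,\dots,m_K$ and variances at most $\beta$, under* (H1),

$$\mathbf P\big[\lim_kU(k)=V\big]\ge1-\delta\qquad\text{if }\mathcal U\text{ halts on }N,\tag{6.2}$$

$$\mathbf P\big[\liminf_k|U(k)-V|>0\big]\ge1-\delta\qquad\text{otherwise.}\tag{6.3}$$

**Proof.** The simulation uses only the first five coordinates of $S(k)$, and until it stops we ignore the others. Choose $\lambda$ such that $|\lambda A_a^0x|\ge4|x|$ for all $a$ and $x$. Take $\varepsilon$ as in Theorem 5.1, with $\lambda\varepsilon\le1$. Realize each $\lambda A_a^0$ by Lemma 6.1.

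A *schedule* is a periodic sequence of actions. Its velocity is the average of the corresponding means, minus $V$. By (H3), the velocities of schedules approximate every direction. Replace each direction in our moves by a schedule, and each form by a nearby rational one, keeping the form $-h$.

If these approximations are good enough and $\rho$ is small, then for all admissible means the moves of edge $a$ still apply and avoid the origin. They realize a linear map $\lambda A_a$ with $\|A_a-A_a^0\|\le\varepsilon$. The matrix $A_a$ is unknown to the rule, but it is the same at every use of $a$.

The rule executes a move by following its schedule until $\ell(S(k))\ge0$. It proceeds as follows.

1. For $n$ steps it follows a schedule whose direction is close to $(x^0,1)$. It then moves in a direction close to $(0,-1)$ until $h\le0$.
2. It repeatedly decodes the first four coordinates, selects the edge, and executes the moves of that edge. It keeps the mode in memory, and counts up to $N$ readings of the input cell.
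3. On reading the halting cell, or when decoding fails to give a table entry, it switches forever to the rule of Lemma 2.1.

This requires finite memory. All its data other than $n$ and $N$ are fixed.

Let $D(k)$ be the martingale part of $S(k)$. The Hájek–Rényi–Chow inequality [8], applied to the submartingale $|D(k)|^2$, gives

$$\mathbf P\big[\,|D(k)|>(n+k)^{2/3}\text{ for some }k\,\big]\le\beta\sum_{k\ge1}(n+k)^{-4/3}\le3\beta n^{-1/3}.$$

Take $n\ge(3\beta/\delta)^3$, and also larger than a fixed constant required below. We argue outside this exceptional event.

During a move begun at time $k'$, with true velocity $v$,

$$S(k)=S(k')+(k-k')v+O\big((n+k)^{2/3}\big).$$

As $\ell(v)$ is bounded away from zero, the duration and the endpoint of the move differ from those given by (6.1) by $O((n+k'+|S(k')|)^{2/3})$.

Let $k_t$ be the time at which edge $a_t$ is selected, and write $S(k_t)=(x_t,h_t)$. With good enough approximations, step 1 gives $|x_0/(cn)-x^0|\le\varepsilon$ for a fixed $c>0$. We claim that, for a fixed $C_1$,

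$$n+k_t\le C_1|x_t|,\qquad|x_t|\ge2^t|x_0|,\qquad x_{t+1}=\lambda A_{a_t}x_t+O(|x_t|^{2/3}).\tag{6.4}$$

Suppose that the first two bounds hold up to $t$, and the third before $t$. The relative error at step $i<t$ is then $O(n^{-1/3}2^{-i/3})$. For large $n$, Theorem 5.1 applies to the vectors $x_i/(cn\lambda^i)$. So $x_t$ is positive, and $a_t$ is the correct edge.

The preceding move aimed at $h=0$, whence $h_t=O(|x_t|^{2/3})$. The estimate for single moves now gives the third bound at $t$. For large $n$ it also gives $|x_{t+1}|\ge2|x_t|$ and $k_{t+1}-k_t\le C_2|x_t|$, where $C_2$ depends only on the moves. Taking $C_1\ge C_2$ closes the induction.

The rule therefore follows the run from $X_0$. If $\mathcal U$ halts on $N$, then by Lemma 3.2 the rule reaches step 3, and Lemma 2.1 gives (6.2).

Otherwise it remains in step 2 forever. The broken lines avoid the origin, so by compactness and homogeneity $|S(k)|\ge c'|x_t|$ for $k_t\le k\le k_{t+1}$, with a fixed $c'>0$. On the same interval $k\le(C_1+C_2)|x_t|$. This gives (6.3). ∎

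**Corollary 6.3.** *Let $d\ge5$, and fix any $V,F_1,\dots,F_K$ satisfying* (H2)–(H3). *No algorithm distinguishes the steering rules for which $\mathbf P[\lim_kU(k)=V]\ge0.99$ from those for which this probability is at most $0.01$. For Lebesgue–almost all means satisfying* (H3), *the same is true of algorithms that may consult the binary digits of the means.*

**Proof.** By Theorem 6.2, such an algorithm would decide whether $\mathcal U$ halts on $N$. For the second claim, recall that the binary sequences from which a given non–recursive set can be computed form a null set [20]. ∎

## 7. THE ODE LIMIT

During a move whose schedule has mean input $\bar m$, the ODE limit of (2.1) is

$$\dot U(t)=-U(t)+\bar m .\tag{7.1}$$

The vector $e^t(U(t)-V)$ then travels along a straight line, and the switchings are the maps (6.1). In [17] the limiting solution slides along the threshold, and the difficulty is to define it. Here, as long as the simulation runs, every switching is transversal and the switching times do not accumulate. The solution is elementary and unique. Nevertheless, Theorem 5.1 shows that it performs an unbounded computation, for an open set of means and of initial conditions. The obstruction to a convergence criterion is thus already present in the ODE.

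There is no conflict with [1], where the disturbances may vary arbitrarily in time. In Theorem 5.1 the part of the disturbance that varies in time must decay. The constant part may be any sufficiently small perturbation, and the change of variables (5.2) removes it.

Three questions remain open. We do not know whether Corollary 6.3 holds in dimensions two to four, or whether it holds for memoryless rules. Also, (6.2) gives convergence with high probability only, so the theorem does not settle whether convergence with probability exactly one is undecidable on an open set of models.
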